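# The Exact Limit of Generalization Bounds from Flatness–Covariance Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-theoretic bounds for SGD suggest that a model generalizes when its weights vary across training runs mainly along flat directions. However, it has been unknown how much this alignment can guarantee. This paper determines, up to universal constants, the worst-case generalization gap given a bound $H$ on the empirical Hessian, a bound $C$ on the output covariance, and the size of the final training gradient. The answer is an explicit function of the eigenvalues $\lambda_i$ of $HC$, valid for every spectrum, dimension and sample size. Apart from a logarithmic term, the lower bound is attained by preconditioned gradient descent on a weight-normalized linear model. We also solve the case where $H$ bounds only the difference between the empirical and population Hessians, the matrix in the alignment term of Peng et al. (2025). There, a dimension-free bound exists if and only if $\sum_i i^{-1/4}\sqrt{\lambda_i}<\infty$, even at stationary points. In particular, $\operatorname{tr}(HC)$ can be arbitrarily small while the gap is arbitrarily large.

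## 1 Introduction

Parameter counts say little about over-parameterized models, so recent generalization bounds use properties of the algorithm and the data. One such property is the mutual information (MI) between the training set and the output (Xu & Raginsky, 2017; Russo & Zou, 2020). Neu et al. (2021) and Wang & Mao (2022) apply MI bounds to SGD by adding virtual Gaussian noise, whose cost depends on the flatness of the loss.

Another line of work studies the directions of flatness. Yang et al. (2022) derive an effective dimension from the Hessian spectrum for randomized predictors. Wang & Mao (2024) study alignments between covariance matrices, and Partohaghighi (2026) adapts the virtual noise to the training history. Closest to this paper, Peng et al. (2025) introduce an *omniscient trajectory*, which may depend on all random variables in training. They use it to argue that generalization improves when the output covariance is aligned with the flat directions.

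However, these are all upper bounds, and the omniscient bound contains population gradients and Hessians. Existing negative results concern particular information measures (Haghifam et al., 2023) or reparameterization (Dinh et al., 2017). To our knowledge, none identifies the best bound that alignment can support.

We answer this question by computing the worst-case gap. Let the loss be $R$-sub-Gaussian and let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $HC$. When training reaches a stationary point, the worst-case gap on $n$ samples has order

$$
\frac{R}{\sqrt n}\sqrt{\sum_i\log_+\frac{\lambda_i\sqrt{ni}}{R}}\;+\;\sum_i\min\Big\{\lambda_i,\frac{R}{\sqrt{ni}}\Big\}.
$$

A third term appears if training stops early, or if flatness is measured by the Hessian difference. This term can dominate the others, and it causes a phase transition at the decay $\lambda_i=i^{-3/2}$.

We contribute 1) a lower bound for every spectrum and final gradient size; 2) a matching upper bound, which improves on the optimized anisotropic-noise bound by an unbounded factor; 3) the corresponding result for the Hessian difference; and 4) a proof that the alignment proposed by Peng et al. is the best one, together with an example showing that it gives no guarantee when measured separately at each weight.

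## 2 Preliminary

The training set is $S\sim\mu^n$ and the output is $W\in\mathbb R^d$. The empirical and population risks are $\hat{\mathcal L}_S$ and $\mathcal L_\mu$, with Hessians $\hat H_S$ and $H_\mu$. Write

$$
f_S=\mathcal L_\mu-\hat{\mathcal L}_S,\qquad \operatorname{gen}=\mathbb E f_S(W),\qquad \Delta H=\hat H_S-H_\mu,\qquad r=R/\sqrt n .
$$

An *instance* consists of a loss $\ell$, a distribution $\mu$ and an algorithm with $\mathbb E\|W\|^2<\infty$. We require that $\ell(w,\cdot)$ is $R$-sub-Gaussian for every $w$, and that $\ell(\cdot,z)$ and $\mathcal L_\mu$ are $C^2$. We write $\|x\|_A^2=x^\top Ax$, and $|A|=(A^2)^{1/2}$ for symmetric $A$. The symbols $\lesssim$ and $\asymp$ hide universal constants.

### 2.1 Flatness and Alignment

**Definition 1.** Let $H,C\succ0$ and $\gamma\ge0$. An instance belongs to $\mathcal P(H,C,\gamma)$ if there is $\kappa=\kappa(S)\ge1$ with $\mathbb E\kappa\le2$ such that

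- (a) almost surely, $-\kappa H\preceq\hat H_S(w)\preceq\kappa H$ for all $w$;
- (b) $\mathbb E[\kappa\,(W-\mathbb EW)(W-\mathbb EW)^\top]\preceq C$;
- (c) $\mathbb E\|\nabla\hat{\mathcal L}_S(W)\|_{H^{-1}}^2\le\gamma^2$.

The class $\mathcal P_\Delta(H,C)$ is defined by replacing $\hat H_S$ with $\Delta H$ in (a) and dropping (c).

The factor $\kappa$ allows atypical training sets to be sharper. Without it, sets such as $(z,\dots,z)$ would force every individual loss to be flat. Condition (b) implies $\operatorname{Cov}(W)\preceq C$. By Cauchy–Schwarz, the converse holds up to a constant if $\mathbb E\kappa^2$ and the directional kurtoses of $W$ are bounded.

We call the eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ of $HC$ the *alignment spectrum*. Both it and $\gamma$ are invariant under linear reparameterization. In constructions and proofs we therefore take $H=I$, $C=\Lambda:=\operatorname{diag}(\lambda)$ and $\mathbb EW=0$.

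### 2.2 Information-Theoretic Bounds

**Lemma 1** (Xu & Raginsky, 2017). *If $I(Y;S)<\infty$, then $f_S(Y)$ is integrable and $|\mathbb Ef_S(Y)|\le r\sqrt{2I(Y;S)}$.*

We also use the Gaussian channel inequalities (Cover & Thomas, 2006). For $\xi\sim\mathcal N(0,\Sigma)$ independent of $(X,Y,S)$,

$$
I(X+\xi;S\mid Y)\le\tfrac12\mathbb E\|X\|^2_{\Sigma^{-1}},\qquad I(X+\xi;S)\le\tfrac12\log\det(I+\Sigma^{-1}\operatorname{Cov}X).\tag{1}
$$

**Proposition 1** (Neu et al., 2021, in the form used by Peng et al., 2025). *For every $\Sigma\succ0$ and independent $\xi\sim\mathcal N(0,\Sigma)$,*

$$
\operatorname{gen}\le r\sqrt{\operatorname{tr}(\Sigma^{-1}\operatorname{Cov}W)}+\mathbb E[f_S(W)-f_S(W+\xi)].
$$

## 3 Proposed Lower and Upper Bounds

### 3.1 Analysis of Existing Results

In both classes, Taylor's theorem bounds the last term of Proposition 1 by $O(\operatorname{tr}H\Sigma)$. The minimum of $\operatorname{tr}(\Sigma^{-1}C)\operatorname{tr}(H\Sigma)$ over $\Sigma$ is $(\sum_i\sqrt{\lambda_i})^2$, so the best noise gives

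$$
\operatorname{gen}\lesssim\Big(r\sum_i\sqrt{\lambda_i}\Big)^{2/3}.\tag{2}
$$

The omniscient bound also allows a data-dependent shift $\Delta G$ of the output. With a fixed initialization, the choice $\Delta G=\mathbb EW-W$ makes its trajectory term zero and its penalty equal to $\operatorname{gen}$. The fully optimized omniscient bound is thus an identity. To measure what alignment explains, one must restrict the quantities that a bound may use, which is the purpose of Definition 1.

### 3.2 The Worst-Case Gap

The $i$-th eigenvalue is compared with the threshold $p_i=r/\sqrt i$. Set

$$
\bar\lambda_i=\min\{\lambda_i,p_i\},\qquad Q=\sum_i\log\frac{\lambda_i}{\bar\lambda_i},\qquad \tau=\sum_i\bar\lambda_i,\qquad m=\min\{d,\lfloor\gamma^4/r^2\rfloor\},
$$

$$
\Psi(\lambda,\gamma)=\underbrace{r\sqrt Q+\tau}_{\Psi_0\ \text{(Stationary Term)}}+\underbrace{\sum_{i\le m}\sqrt{p_i\bar\lambda_i}+\gamma\Big(\sum_{i>m}\bar\lambda_i\Big)^{1/2}}_{\Theta\ \text{(Gradient Term)}}.\tag{3}
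$$

Let $\Psi(\lambda,\infty)=\Psi_0+\sum_i\sqrt{p_i\bar\lambda_i}$, which is the value when $m=d$.

**Theorem 1.** *For all $n,d,R,H,C,\gamma$,*

$$
\sup_{\mathcal P(H,C,\gamma)}\operatorname{gen}\;\asymp\;\Psi(\lambda,\gamma).
$$

**Theorem 2.** *For all $n,d,R,H,C$,*

$$
\sup_{\mathcal P_\Delta(H,C)}\operatorname{gen}\;\asymp\;\Psi(\lambda,\infty).
$$

*This remains true when the supremum is restricted to instances with $\nabla\hat{\mathcal L}_S(W)=0$ almost surely.*

Each hard instance has fourth derivatives bounded uniformly in $w$ and $z$. It therefore also satisfies the assumptions of Theorem 2 of Peng et al. (2025). The proofs are in Appendix B, and the next two subsections give their main ingredients.

### 3.3 Constructing the Hard Instances

A sum of independent one-dimensional losses must divide the sub-Gaussian budget $R^2$ among the coordinates. We avoid this division by a variant of weight normalization (Salimans & Kingma, 2016).

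**Insight 1.** *If the coordinates are normalized by a common norm, each can use the whole sub-Gaussian budget. If the $i$-th normalizer has offset $r\sqrt i$, the Hessian stays bounded independently of the dimension.*

Choose $u_i\in[\bar\lambda_i,p_i]$ and $\omega\in\{0,1\}$, and set $D=\operatorname{diag}\big(\sqrt{u_i/\bar\lambda_i}\big)\succeq I$. For $z$ uniform on $\{\pm1\}^d$, define

$$
\ell(w,z)=\frac\omega2\,w^\top Dw-R\sum_{i=1}^d\sqrt{\frac{u_i}{p_i}}\;\frac{z_iw_i}{\sqrt{r\sqrt i+\|w\|^2}}.\tag{4}
$$

**Proposition 2.** *The loss (4) is $R$-sub-Gaussian. There is $\kappa_0(S)\ge1$ with $\mathbb E\kappa_0^2\le256$ and $\sup_w\|\Delta H(w)\|\le\kappa_0-1$. Run*

$$
w\leftarrow w-\kappa_0^{-1}D^{-1}\nabla\hat{\mathcal L}_S(w)
$$

*from $0$, for one step if $\omega=0$ and to convergence if $\omega=1$. The output satisfies*

$$
\mathbb EW=0,\qquad \mathbb E[\kappa_0WW^\top]\preceq28\Lambda,\qquad \operatorname{gen}\ge\frac1{56}\sum_i\sqrt{u_i\bar\lambda_i}.
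$$

*Moreover, $\mathbb E\|\nabla\hat{\mathcal L}_S(W)\|^2$ is at most $4\sum_iu_i$ if $\omega=0$, and is zero if $\omega=1$.*

Different choices of $u$ and $\omega$ give $\tau$ and $\Theta$. The logarithmic term comes from selecting the deepest of many wells. This places the maximum-of-Gaussians example of Russo & Zou (2020) in a landscape with prescribed flatness.

**Proposition 3.** *Suppose $r\sqrt Q\ge10\tau$. There is an instance with $\mathcal L_\mu\equiv0$, $\nabla\hat{\mathcal L}_S(W)=0$ and $\operatorname{gen}\gtrsim r\sqrt Q$. It satisfies $\sup_w\|\hat H_S(w)\|\le\kappa_0(S)$ and $\operatorname{Cov}W\preceq2\Lambda$, where $\kappa_0\ge1$ is independent of $W$ and $\mathbb E\kappa_0\lesssim1$.*

### 3.4 Matching the Lower Bound

The upper bound adds noise of variance $p_i$ where $\lambda_i>p_i$ and cancels the deviation in all other directions. The cancellation follows Peng et al. (2025), and the allocation is akin to reverse water-filling in rate-distortion theory (Cover & Thomas, 2006; Sefidgaran et al., 2022). The resulting penalty contains $\nabla f_S$, which the next lemma controls one subspace at a time.

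**Lemma 2.** *Suppose $\sup_w\|\nabla^2f_S(w)\|\le3\kappa$, with $\kappa\ge1$ and $\mathbb E\kappa\le2$. Let $I(Y;S)\le J$, and let $P=P(Y)$ be an orthogonal projection of rank at most $k$, where $k\ge1$. Then*

$$
\mathbb E\big[\|P\nabla f_S(Y)\|^2/\kappa\big]\le48\,r\sqrt{J+k}.
$$

As in Landau's inequality, a large gradient would produce a large function value one step away. That step defines a second omniscient trajectory, to which Lemma 1 applies. Unlike uniform convergence results for gradients (Foster et al., 2018), the lemma assumes no bound on per-sample gradients.

### 3.5 Discussion and Comparison

Section 3.4 of Peng et al. (2025) approximates the omniscient bound at stationary points. The term that remains when their trade-off parameter tends to infinity is

$$
\mathbb E\|W-\mathbb EW\|^2_{|\Delta H(W)|-\Delta H(\mathbb EW)}.\tag{5}
$$

In $\mathcal P_\Delta(I,C)$, this is at most $2\operatorname{tr}C$. Take $C=(\delta/d)I$ with $d\ge\delta^2/r^2$. Theorem 2 gives a stationary instance where (5) is at most $2\delta$, yet

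$$
\operatorname{gen}\gtrsim\sqrt{r\delta}\;d^{1/4}.
$$

Hence no function of (5), $R$ and $n$ that is finite and nondecreasing in (5) bounds the gap. Their rigorous theorems are unaffected, but the approximation cannot be made into an inequality.

For the same spectrum, Theorem 1 gives a worst case of order $\delta$ at stationary points. Flatness of the empirical loss and flatness of the difference $f_S$ therefore lead to very different guarantees.

## 4 Power-Law Spectra

Let $R=1$ and $\lambda_i=i^{-\alpha}$ with $\alpha>1$, and write $\varepsilon_n=n^{-(\alpha-1)/(2\alpha-1)}$. The table gives the rates after taking the supremum over $d$, with constants depending on $\alpha$. The calculations are in Appendix C.

| | $1<\alpha<\frac32$ | $\alpha=\frac32$ | $\frac32<\alpha\le2$ | $\alpha>2$ |
|---|---|---|---|---|
| Worst case in $\mathcal P$, $\gamma=0$ | $\varepsilon_n$ | $n^{-1/4}$ | $\varepsilon_n$ | $\varepsilon_n$ |
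| Worst case in $\mathcal P$, $\gamma=1$ | $n^{-(\alpha-1)/2}$ | $n^{-1/4}\log n$ | $\varepsilon_n$ | $\varepsilon_n$ |
| Worst case in $\mathcal P_\Delta$ | $\infty$ | $\infty$ | $\varepsilon_n$ | $\varepsilon_n$ |
| Existing bound (2) | $\infty$ | $\infty$ | $\infty$ | $n^{-1/3}$ |

For $\alpha>2$, the optimal rate is polynomially faster than (2). For $\alpha\le2$, even the log-determinant form of (1) leaves the existing bound divergent, because $\det(I+X)\ge1+\operatorname{tr}X$ for $X\succeq0$. Training to convergence improves the worst-case rate exactly when $\alpha\le3/2$.

For a general infinite spectrum, the worst case in $\mathcal P_\Delta$ stays bounded as $d\to\infty$ if and only if $\sum_ii^{-1/4}\sqrt{\lambda_i}<\infty$. This lies strictly between the condition $\sum_i\lambda_i<\infty$ suggested by (5) and the condition $\sum_i\sqrt{\lambda_i}<\infty$ required by (2).

## 5 Extensions

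Theorems 1 and 2 confirm the qualitative conclusion of Peng et al. (2025), now as a statement about the worst-case gap itself.

**Corollary 1.** *Fix $\gamma$ and the eigenvalues of $H$ and $C$, and vary their eigenvectors. In both classes, up to universal constants, the worst-case gap is smallest when $H$ and $C$ commute with oppositely ordered eigenvalues. It is largest when they commute with identically ordered eigenvalues.*

Definition 1 uses one matrix $H$ for all weights and runs. The omniscient trajectory was designed to exploit the sharp directions of each run separately, so one might hope to measure alignment pointwise. The next example rules this out, even if the alignment holds at every weight and for every training set.

**Proposition 4.** *For every $n$ and $d\ge2^{n+1}$, there is an instance with a smooth loss in $[-1,1]$ and $\mathcal L_\mu\equiv0$ such that*

$$
\sup_{S,w}\operatorname{tr}\big(|\hat H_S(w)|\operatorname{Cov}W\big)\lesssim d^{-1/2},\qquad\operatorname{gen}\ge1/200.
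$$

*Moreover, $\hat{\mathcal L}_S$ is constant near $W$ and near $\mathbb EW$.*

Both results are proved in Appendix D.

## 6 Conclusion and Limitation

Formula (3) is the best possible generalization bound in terms of $(H,C,\gamma,R,n)$, up to a universal constant. Further improvement requires additional information about the loss or the algorithm.

The upper bounds assume a global Hessian bound with shared directions, which is strong for deep networks. Proposition 4 shows that pointwise alignment cannot replace it. The lower bounds in Theorems 1 and 2 use sub-Gaussian losses, and we have not determined the exact answer for bounded losses. Finally, the term $r\sqrt Q$ is attained by a global search, and we do not show that gradient descent attains it.

## A Technical Lemmas

Let $K=\{i:\lambda_i>p_i\}$ and $k_*=\max K$, with $k_*=0$ if $K$ is empty. For $B\subseteq[d]$, write $\tau_B=\sum_{i\in B}\bar\lambda_i$, and let $T=\{m+1,\dots,d\}$. The sequence $\bar\lambda$ is nonincreasing, and $\bar\lambda_{k_*}=p_{k_*}$ if $k_*\ge1$. This and an integral comparison give

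$$
r\sqrt{k_*}\le\tau,\qquad\sum_{i\le x}p_i\le2r\sqrt x\quad(x\ge0).\tag{6}
$$

**Lemma A.1.** *Let $a\ge1$. Suppose an instance satisfies (a)–(c) for $(I,a\Lambda,\sqrt a\gamma)$ with a factor $\kappa_0\ge1$ such that $\mathbb E\kappa_0\le a$. Then a rescaling of it belongs to $\mathcal P(I,\Lambda,\gamma)$ and has gap $\operatorname{gen}/(2a^2)$. The same holds for $\mathcal P_\Delta$, and stationarity is preserved.*

*Proof.* Take the loss $\ell(\sqrt{2a}\,w,z)/(2a^2)$, the output $W/\sqrt{2a}$, and $\kappa=1+\kappa_0/a$. Then $\mathbb E\kappa\le2$ and $\kappa\le2\kappa_0$. Hessians are multiplied by $1/a$, squared deviations by $1/(2a)$, and squared gradients by $1/(2a^3)$. ∎

**Lemma A.2.** *There is a nonincreasing sequence $0\le u_i\le p_i$ with*

$$
\sum_iu_i\le3\gamma^2,\qquad\sum_i\sqrt{u_i\bar\lambda_i}\ge\Theta/2 .
$$

*If $\gamma^2\ge\tau$, it also satisfies $u_i\ge\bar\lambda_i$.*

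*Proof.* Set $u_i=p_i$ for $i\le m$. By (6), these terms sum to at most $2\gamma^2$. They give the first summand of $\Theta$, which settles the case $m=d$.

Otherwise, let $\theta=\gamma^2/\tau_T$ and set $u_i=\min\{p_i,\theta\bar\lambda_i\}$ for $i>m$. These terms sum to at most $\gamma^2$, and $\theta\ge1$ if $\gamma^2\ge\tau$. It remains to show that $\sum_j\sqrt{u_j\bar\lambda_j}\ge\gamma\sqrt{\tau_T}$.

If $\theta\bar\lambda_i\le p_i$ for all $i>m$, the sum over $T$ equals $\gamma\sqrt{\tau_T}$. If $\theta\bar\lambda_i>p_i$ for some $i>m$, then $u_j\ge p_i$ and $\bar\lambda_j\ge p_i/\theta$ for every $j\le i$. The sum is then at least $r\sqrt i/\sqrt\theta\ge\gamma^2/\sqrt\theta=\gamma\sqrt{\tau_T}$. ∎

## B Proofs and Details for Sec. 3

### B.1 Proof of Proposition 2

The coefficient vector of $z$ in (4) has norm at most $R$, so the loss is $R$-sub-Gaussian. Let $g_i$ be $\sqrt n$ times the sample mean of the $i$-th coordinate. The $g_i$ are i.i.d. and symmetric, with $\mathbb Eg_i^2=1$ and $\mathbb Eg_i^4\le3$. Put $s=\|w\|^2$ and $b_i=r\sqrt i$. Since $p_ib_i=r^2$,

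$$
f_S(w)=\langle A(s),w\rangle,\qquad A_i(s)=r\sqrt{u_i/p_i}\,\frac{g_i}{\sqrt{b_i+s}}=\frac{g_i\sqrt{u_i}}{\sqrt{1+s/b_i}}.
$$

**Flatness.** Let $M=\max_{k\le d}\frac1k\sum_{i\le k}g_i^2$. These averages form a reverse martingale, so Doob's inequality gives $\mathbb EM^2\le12$. The weights $(b_i+s)^{-3}$ decrease in $i$, and summation by parts gives, for $s>0$,

$$
4s\|A'(s)\|^2\le r^2s\sum_i\frac{g_i^2}{(b_i+s)^3}\le Mr^2s\int_0^\infty\frac{dx}{(r\sqrt x+s)^3}=M.\tag{7}
$$

Also $2s\|A'\|\le\|A\|$ and $s\|A''\|\le\frac32\|A'\|$. Differentiation yields

$$
\nabla f_S=A+2\langle A',w\rangle w,
$$

$$
\nabla^2f_S=2A'w^\top+2wA'^\top+2\langle A',w\rangle I+4\langle A'',w\rangle ww^\top .
$$

Hence $\|\nabla f_S\|\le2\|A(0)\|$ and $\|\nabla^2f_S\|\le12\sqrt s\,\|A'\|\le6\sqrt M$ everywhere. The first inequality proves the gradient claim for $\omega=0$.

Set $\kappa_0=1+6\sqrt M$. Then $\mathbb E\kappa_0^2\le2+72\sqrt{12}\le256$. Two applications of Cauchy–Schwarz give

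$$
\mathbb E[\kappa_0g_i^2]\le28,\qquad\mathbb E[g_i^2/\kappa_0]\ge1/28.\tag{8}
$$

**Covariance.** With $\beta=-2\langle A',w\rangle=\sum_iA_iw_i/(b_i+s)$, the update is

$$
w_i\leftarrow\Big(1-\frac{\omega+\beta/D_{ii}}{\kappa_0}\Big)w_i+\frac1{\kappa_0}\,\frac{g_i\sqrt{\bar\lambda_i}}{\sqrt{1+s/b_i}}.
$$

We claim that $w_i$ always lies between $0$ and $g_i\sqrt{\bar\lambda_i}$. This holds after the first step. If it holds at some step, then $0\le\beta\le\sqrt M$ by (7). For $\omega=1$, the first coefficient then lies in $[0,1-1/\kappa_0]$, so the claim follows by induction.

Since $\hat H_S\preceq\kappa_0D$, each step decreases $\hat{\mathcal L}_S$ by at least $\|\nabla\hat{\mathcal L}_S\|^2_{D^{-1}}/(2\kappa_0)$. In the coordinates $D^{1/2}w$, the iteration is gradient descent with a constant step. Bounded gradient descent iterates on a real-analytic function with this decrease converge (Absil et al., 2005). For $\omega=1$, the output therefore exists. It is a fixed point of the update, and hence stationary.

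Flipping the $i$-th coordinate of every sample flips $W_i$ and preserves $\kappa_0$ and the other coordinates of $W$. Thus $\mathbb EW=0$ and $\mathbb E[\kappa_0WW^\top]$ is diagonal. Its entries are at most $28\bar\lambda_i$ by (8).

**Gap.** We have $\mathcal L_\mu\ge0$ and $\hat{\mathcal L}_S(0)=0$. The decrease in the first step therefore gives

$$
f_S(W)\ge-\hat{\mathcal L}_S(W)\ge\frac{\|A(0)\|^2_{D^{-1}}}{2\kappa_0}=\sum_i\frac{g_i^2}{2\kappa_0}\sqrt{u_i\bar\lambda_i}.
$$

Take expectations and apply (8). ∎

### B.2 Proof of Proposition 3

Write $k=k_*$. The assumption and (6) give $k\ge1$ and $Q\ge100k$. Set $\rho^2=r\sqrt Q$ and $N=\lceil e^{Q/10}\rceil$.

**Placing the wells.** Draw $X_1,\dots,X_N$ independently from $\mathcal N(0,\operatorname{diag}(\lambda_1,\dots,\lambda_k,0,\dots,0))$. Let $\theta=\sqrt Q/(4r)$, so that $4\theta\ge1/p_i$ for $i\le k$. Chernoff's bound gives

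$$
\Pr(\|X_1-X_2\|\le\rho)\le e^{\theta\rho^2}\prod_{i\le k}(1+4\theta\lambda_i)^{-1/2}\le e^{Q/4}e^{-Q/2}.
$$

Thus some pair is within distance $\rho$ with probability at most $2e^{-Q/20}<1/2$.

After whitening the first $k$ coordinates, the empirical second-moment matrix has expected squared Frobenius distance $k(k+1)/N<1/2$ from $I_k$. By Markov's inequality, this distance exceeds $1$ with probability less than $1/2$. We can therefore fix points $x_1,\dots,x_N$ with pairwise distances greater than $\rho$ and $\frac1N\sum_jx_jx_j^\top\preceq2\Lambda$.

**The instance.** The function $\varphi(x)=(1-\|x\|^2)_+^5$ is $C^4$ and satisfies $\|\nabla^2\varphi\|\le20$. Define

$$
\ell(w,z)=-R\sum_{j=1}^Nz_j\,\varphi\big(2(w-x_j)/\rho\big),
$$

where the $z_j$ are independent standard Gaussians clipped to $[-L,L]$. They are symmetric and $1$-sub-Gaussian. The wells have disjoint supports, so the loss is $R$-sub-Gaussian, and $\mathcal L_\mu\equiv0$.

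Let $g_j$ be $\sqrt n$ times the sample mean of $z_j$. Then $\|\hat H_S(w)\|\le\kappa_0:=1+80\max_j|g_j|/\sqrt Q$. Since $\mathbb E\max_j|g_j|\le\sqrt{2\log(2N)}$, we have $\mathbb E\kappa_0\lesssim1$.

Output the point $x_j$ with the largest $g_j$, breaking ties uniformly. It is stationary. By exchangeability, its index is uniform and independent of $\kappa_0$, so $\operatorname{Cov}W\preceq2\Lambda$.

Finally, $\operatorname{gen}=r\,\mathbb E\max_jg_j$. As $L\to\infty$, this expectation converges by domination to the expected maximum of $N$ standard Gaussians, which is $\gtrsim\sqrt{\log N}\gtrsim\sqrt Q$. A sufficiently large finite $L$ completes the proof. ∎

### B.3 Lower Bounds in Theorems 1 and 2

We apply Lemma A.1 with a universal $a$ to each instance below. It suffices to attain each summand of $\Psi$ separately.

1. Proposition 2 with $u=\bar\lambda$ and $\omega=1$ has $D=I$, so $\|\hat H_S\|\le\kappa_0$. It gives a stationary instance in both classes with gap $\gtrsim\tau$.
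2. If $r\sqrt Q\ge10\tau$, Proposition 3 gives a stationary instance in both classes with gap $\gtrsim r\sqrt Q$. Otherwise item 1 already does.
3. If $\gamma^2\ge\tau$, use Proposition 2 with $\omega=0$ and $u$ from Lemma A.2. Then $\hat H_S=\Delta H$, the expected squared gradient is at most $12\gamma^2$, and the gap is $\gtrsim\Theta$. If $\gamma^2<\tau$, Lemma A.2 and Cauchy–Schwarz give $\Theta\le2\sqrt{3\gamma^2\tau}\le4\tau$, so item 1 suffices.
4. Proposition 2 with $u=p$ and $\omega=1$ gives a stationary instance in $\mathcal P_\Delta$ with gap $\gtrsim\sum_i\sqrt{p_i\bar\lambda_i}$.

Items 1–3 prove the lower bound of Theorem 1. Items 1, 2 and 4 prove that of Theorem 2. ∎

### B.4 Proof of Lemma 2

Fix $L>0$. Let $v=P\nabla f_S(Y)$ if this vector has norm at most $L$, and $v=0$ otherwise. Put $x=\mathbb E[\|v\|^2/\kappa]<\infty$, and assume $x>0$. Define

$$
Y^+=Y+P\Big(\frac v{3\kappa}+\xi\Big),\qquad\xi\sim\mathcal N(0,\sigma^2I),\qquad\sigma^2=\frac x{36k},
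$$

with $\xi$ independent of $(S,Y)$. Taylor's theorem gives

$$
\mathbb E[f_S(Y^+)\mid S,Y]\ge f_S(Y)+\frac{\|v\|^2}{6\kappa}-\frac32\kappa k\sigma^2 .
$$

By the chain rule, (1) and $\kappa\ge1$,

$$
I(Y^+;S)\le J+\frac{x}{18\sigma^2}=J+2k .
$$

Lemma 1 thus applies to both $Y$ and $Y^+$, and

$$
\frac x{12}=\frac x6-3k\sigma^2\le\mathbb Ef_S(Y^+)-\mathbb Ef_S(Y)\le r\sqrt{2J+4k}+r\sqrt{2J}\le4r\sqrt{J+k}.
$$

Let $L\to\infty$ and use monotone convergence. ∎

### B.5 Upper Bounds in Theorems 1 and 2

In $\mathcal P$, taking expectations of second differences of $\hat{\mathcal L}_S$ shows that $\|H_\mu\|\le2$. Thus $\|\nabla^2f_S\|\le3\kappa$ in both classes. For $\mathcal P_\Delta$, set $m=d$.

**The auxiliary output.** Let $Y_i=W_i+\sqrt{p_i}\,\xi_i$ for $i\in K$, with independent standard Gaussians $\xi_i$, and let $Y_i=0$ otherwise. Set $U=W-Y$ and $J=\Psi_0^2/r^2$. By (1) and (6),

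$$
I(Y;S)\le\frac12\sum_{i\in K}\log\Big(1+\frac{\lambda_i}{p_i}\Big)\le\frac{Q+k_*}2\le\frac J2 .
$$

Condition (b) and $\mathbb E\kappa\le2$ give $\mathbb E[\kappa U_i^2]\le2\bar\lambda_i$ for every $i$. Lemma 1 and Taylor's theorem then yield

$$
\operatorname{gen}\le\Psi_0+3\tau+\mathbb E\langle\nabla f_S(Y),U\rangle.\tag{9}
$$

**Coordinates $i\le m$.** For any set $B$ of coordinates, Lemma 2 and Cauchy–Schwarz give

$$
\mathbb E|\langle\nabla_Bf_S(Y),U_B\rangle|\lesssim\big(r\sqrt{J+|B|}\;\tau_B\big)^{1/2}.\tag{10}
$$

For $B=\{i\le\min(m,J)\}$, this is $\lesssim\sqrt{\Psi_0\tau}\le\Psi_0$.

Split the remaining coordinates into the sets $B_b=\{i:J<i\le m,\ b\le i<2b\}$ for $b=1,2,4,\dots$. If $B_b$ is nonempty, then $b\le m$, $J+|B_b|\le3b$ and $\tau_{B_b}\le b\bar\lambda_b$. Its contribution in (10) is therefore

$$
\lesssim b\sqrt{p_b\bar\lambda_b}\le2\sum_{b/2<i\le b}\sqrt{p_i\bar\lambda_i}.
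$$

These ranges are disjoint. The first $m$ coordinates thus contribute $\lesssim\Psi_0+\sum_{i\le m}\sqrt{p_i\bar\lambda_i}$ to (9), which proves Theorem 2.

**Coordinates $i>m$.** Conditions (a) and (c) imply

$$
\mathbb E\big[\|\nabla\hat{\mathcal L}_S(Y)\|^2/\kappa\big]\le2\gamma^2+2\mathbb E[\kappa\|U\|^2]\le2\gamma^2+4\tau.\tag{11}
$$

If $K$ is empty, then $Y=0$ and $\mathbb E\langle\nabla_T\mathcal L_\mu(Y),U_T\rangle=0$. Only the empirical gradient remains, and (11) controls it.

If $K$ is nonempty, then $J\ge1$ by (6). Let $P(Y)$ project onto the span of $\nabla\mathcal L_\mu(Y)$. Then

$$
\|\nabla\mathcal L_\mu(Y)\|\le\|P\nabla f_S(Y)\|+\|\nabla\hat{\mathcal L}_S(Y)\|.
$$

Lemma 2 with $k=1$ and (11) give $\mathbb E[\|\nabla f_S(Y)\|^2/\kappa]\lesssim\Psi_0+\gamma^2$.

In either case, Cauchy–Schwarz yields

$$
\mathbb E\langle\nabla_Tf_S(Y),U_T\rangle\lesssim\sqrt{(\Psi_0+\gamma^2)\tau_T}\le\Psi_0+\gamma\sqrt{\tau_T}.
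$$

Substituting into (9) proves Theorem 1. ∎

## C Details for Sec. 4

Let $k=n^{1/(2\alpha-1)}$, so that $\lambda_i>p_i$ exactly when $i<k$. As $d\to\infty$, with constants depending on $\alpha$,

$$
Q=\big(\alpha-\tfrac12\big)\sum_{i<k}\log\frac ki\lesssim k,\qquad\tau\asymp r\sqrt k+k^{1-\alpha}\asymp\varepsilon_n .
$$

This gives the first row. For $\gamma=1$ we have $m=n$, and

$$
\Psi\asymp\varepsilon_n+n^{-1/4}\sum_{k\le i\le n}i^{-\alpha/2-1/4}+n^{(1-\alpha)/2}.
$$

The middle term is $O(\varepsilon_n)$ for $\alpha>3/2$. It has order $n^{-1/4}\log n$ for $\alpha=3/2$, and is $O(n^{(1-\alpha)/2})$ for $\alpha<3/2$. For $\mathcal P_\Delta$, the sum extends to infinity and the last term is absent.

Now consider a general infinite spectrum. If $\Psi(\lambda,\infty)$ stays bounded as $d\to\infty$, then $K$ is finite by (6), so $\sum_i\sqrt{p_i\lambda_i}<\infty$. Conversely, if this sum is finite, monotonicity gives $i\sqrt{p_i\lambda_i}\to0$. Since $ip_i\to\infty$, the set $K$ is finite, and $\Psi(\lambda,\infty)$ stays bounded.

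## D Proofs and Details for Sec. 5

### D.1 Proof of Corollary 1

For positive nonincreasing sequences, write $\lambda\prec\nu$ if $\prod_{i\le j}\lambda_i\le\prod_{i\le j}\nu_i$ for all $j$. This implies $\sum_{i\le j}\phi(\lambda_i)\le\sum_{i\le j}\phi(\nu_i)$ whenever $t\mapsto\phi(e^t)$ is convex and increasing.

Let $h_i$ and $c_i$ be the decreasing eigenvalues of $H$ and $C$. The Gel'fand–Naimark–Lidskii inequalities state that, after sorting, $(h_ic_{d+1-i})\prec\lambda(HC)\prec(h_ic_i)$ (Bhatia, 1997, Section III.4). It therefore suffices to show that $\lambda\prec\nu$ implies $\Psi(\lambda,\gamma)\lesssim\Psi(\nu,\gamma)$. A large finite $\gamma$ covers $\mathcal P_\Delta$.

Put $a=\Psi(\nu,\gamma)$, $k=a^2/r^2$ and $q=a/k$, so that $p_i\le q$ for $i\ge k$. Define $E(\nu)=q\sum_i\log(1+\nu_i/q)$. From $1+\nu_i/q\le(\nu_i/\bar\nu_i)(1+\bar\nu_i/q)$, we obtain

$$
E(\lambda)\le E(\nu)\le qQ(\nu)+\tau(\nu)\le a .
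$$

Since $\min(x,1)\le2\log(1+x)$, (6) gives $\tau(\lambda)\le2a+2E(\lambda)\le4a$, and then $k_*(\lambda)\le16k$. For $i\le16k$ we have $p_i\ge q/4$. Thus $Q(\lambda)\le E(\lambda)/q+16k\log4\lesssim k$, and $\Psi_0(\lambda)\lesssim a$.

Take $u$ from Lemma A.2 for $\lambda$, and set $v_i=\min(u_i,q)$. Splitting the sum at $k$ gives

$$
\tfrac12\Theta(\lambda)\le2a+2\sum_i\sqrt{v_iq}\,\log\big(1+\sqrt{\lambda_i/q}\big).
$$

As $v$ is nonincreasing, summation by parts allows us to replace $\lambda$ by $\nu$ on the right. The summands with $\nu_i\le p_i$ total at most $\sum_i\sqrt{u_i\bar\nu_i}\le\sqrt3\,\Theta(\nu)$. By (6), there are at most $k$ others, and they total at most $qk+E(\nu)\le2a$. Hence $\Theta(\lambda)\lesssim a$. ∎

### D.2 Proof of Proposition 4

Fix smooth functions $\phi,\chi:\mathbb R\to[0,1]$. Let $\phi=0$ on $(-\infty,\frac12]$ and $\phi=1$ on $[\frac34,\infty)$. Let $\chi=1$ on $(-\infty,2]$ and $\chi=0$ on $[3,\infty)$. With $q(w)=\sum_jw_j^4$ and $z$ uniform on $\{\pm1\}^d$, define

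$$
\ell(w,z)=-\frac1{48}\,\chi(q(w))\sum_jz_j\phi(w_j).
$$

If $q(w)\le3$, at most $48$ coordinates exceed $1/2$. Hence $|\ell|\le1$, and clearly $\mathcal L_\mu\equiv0$.

Output the basis vector $e_j$ with the largest sample mean $\bar z_j$, breaking ties uniformly. Some $\bar z_j$ equals $1$ with probability at least $1-1/e$, so $\operatorname{gen}\ge(1-2/e)/48>1/200$. The index is uniform, so $\operatorname{Cov}W\preceq I/d$ and $\mathbb EW=(1/d,\dots,1/d)$. The loss is locally constant at $\mathbb EW$ and at every $e_j$.

It remains to bound the Hessian where $q(w)\le3$. With $F=\sum_j\bar z_j\phi(w_j)$,

$$
-48\hat H_S=\chi\nabla^2F+\chi'\,(\nabla q\nabla F^\top+\nabla F\nabla q^\top)+F\chi''\,\nabla q\nabla q^\top+12F\chi'\operatorname{diag}(w_j^2).
$$

At most $48$ coordinates contribute to $F$ and its derivatives, and $\|\nabla q\|\lesssim1$. The first three terms thus have nuclear norm $O(1)$. The last has nuclear norm $\lesssim\sum_jw_j^2\le\sqrt{3d}$. Therefore $\operatorname{tr}(|\hat H_S(w)|\operatorname{Cov}W)\le d^{-1}\operatorname{tr}|\hat H_S(w)|\lesssim d^{-1/2}$. ∎
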